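# On the connectivity of quadratic penalty embeddings beyond points of Type 4.

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the compactified quadratic penalty embedding, the generalized critical curves continue through the points of Type 4. We ask for which constraints they join the starting point to $t=1$, whatever the objective may be. For $C^3$ data with nondegenerate points of Type 4, failure forces some of these points to satisfy a system of balance equations. We prove the converse for almost all affine perturbations of $C^\infty$ constraints and almost all embedding parameters, provided there are at least three variables and two constraints.

It follows, with no regularity assumption, that $t=1$ is reached if a vertex of the linear constraints is feasible and lies inside the compactification ball, and these constraints are scaled by a sufficiently large explicit factor. This applies to feasible 0–1 programs and solvable linear complementarity problems. The point reached is feasible, but need not be optimal.

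## 1 Introduction.

The quadratic penalty method was written as a smooth one-parametric problem by Gollmer, Guddat, Guerra, Nowack and Rückmann [8]. Its critical set can then be studied with the five types of points of Jongen, Jonker and Twilt [13], see also [11]. Gómez Bofill [9] proved the genericity of this regularity within the class of penalty embeddings. Similar theorems exist for interior and multiplier embeddings [10], [3].

Regularity describes the critical set locally, and does not tell us whether $t=1$ is attained. The guarantees known to us assume the Mangasarian–Fromovitz constraint qualification (MFCQ) along the homotopy, or an enlarged version of it [12], [11]. Probability-one homotopies use related hypotheses [17]. Without such assumptions one may have to find all connected components of the critical set, a task left open in [5]. Switching between branches at changes of the active set is also used in [15].

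The last example of [9] suggests that more is possible. There the curve runs into an infeasible local minimizer of the constraint violation. It is continued with negative multipliers through points of Type 4, and finally attains $t=1$. Our purpose is to find out for which constraints such an escape is certain.

Consider
$$\min\{f(x)\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ \ g_j(x)\ge0,\ j\in J\},$$
with $I=\{1,\dots,m\}$, $J=\{1,\dots,s\}$, $s\ge1$, and $C^3$ data. The embedding of [8], [9] is
$$\hat P(t)\qquad\begin{array}{ll}\min& tf(x)+(1-t)\|x-x^0\|^2+\|v-v^0\|^2+\|w-w^0\|^2\\ \text{s.t.}& th(x)+(1-t)(v-v^0)=0,\\ & tg(x)+(1-t)(w-w^1)\ge0,\\ &\|x-x^1\|^2+\|v-v^0\|^2+\|w-w^1\|^2\le p.\end{array}\tag{1}$$
We put $\omega=w^0-w^1$ and always assume
$$\omega_j>0\ \ (j\in J),\qquad x^0\ne x^1,\qquad \|x^0-x^1\|^2+\|\omega\|^2<p.\tag{2}$$

The answer involves all $2^s$ active sets at once. An inequality that is inactive at a local minimizer of the violation may provide the way out of it.

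Several ideas are borrowed. Continuing a curve through singular points with reversed direction goes back to Branin [4]. Counting the ends of oriented curves is the classical argument of [6], [14]. Realizing a prescribed singular curve is in the spirit of [7], [16]. What we add is an inclusion–exclusion over the active sets in the region of negative multipliers, and a proof that for generic data it yields the only obstruction.

We take as known the generalized critical (g.c.) points, the linear independence constraint qualification (LICQ), and the parametrized Sard theorem [1]. We also use the Chow–Rashevskii theorem [2]: if a family of local vector fields on a connected manifold is closed under change of sign, and its iterated brackets span every tangent space, then any two points are joined by finitely many of its integral curves.

The second section states the results and reduces them to three claims, which are proved in the third. The fourth contains examples. We write $\nabla$ for the gradient in $x$, and $\omega_N$ for the subvector with indices in $N$.

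## 2 Connectivity result.

**Definition 1**
Let $\Sigma$ be the set of g.c. points of (1) with $0\le t<1$. The *start* $(x^0,v^0,w^0,0)$ is *trapped* if its connected component in $\Sigma$ is compact.

If the start is not trapped, the closure of its component contains a g.c. point of $\hat P(1)$, whose $x$-component lies in $M$. If moreover (1) is regular on $[0,1]$ in the sense of [13], or has polynomial data, then a path of g.c. points leads from the start to $t=1$.

Call an open set $O\subset\mathbb R^{n+m+s}\times[0,1)$ *isolating* if it contains the start, has compact closure in this space, and has no g.c. point on its relative boundary. A compact component of a locally compact metric space has compact open neighbourhoods. So the start is trapped exactly when an isolating set exists. Limits of g.c. points are g.c. points, as one sees by normalizing the multipliers. Hence an isolating set remains isolating under small changes of the parameters and $C^1$-small changes of the data.

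Let $B=\{x\mid\|x-x^1\|^2<p\}$. For $N\subset J$ define
$$\phi_N=\|h\|^2+\sum_{j\notin N}g_j^2,\qquad \psi_N=\frac{\phi_N}{p-\|x-x^1\|^2},\qquad U_N=\{x\in B\mid g_j(x)>0,\ j\in N\}.$$
An *obstacle* is a pair $(x,N)$ with $x\in U_N$, $\psi_N(x)>0$ and $\nabla\psi_N(x)=0$. We shall see that the obstacles are the points with $t<1$ where LICQ fails, $N$ being the set of inactive indices. In a regular embedding they are the points of Type 4. They do not depend on $f$, $x^0$ or $w^0$. We use the condition

**(A)** At each obstacle $(x,N)$ the matrix $D^2\psi_N(x)$ is nonsingular, and $g_j(x)\neq0$ for all $j\in J$.

Under (A) we put $\epsilon(x,N)=\operatorname{sign}\det D^2\psi_N(x)$.

**Definition 2**
For a finite set $\mathcal S$ of obstacles and a connected component $U$ of $U_N$, let
$$\nu(N,U)=\sum_{(x,Q)\in\mathcal S,\ Q\subset N,\ x\in U}(-1)^{|Q|}\epsilon(x,Q),\qquad \nu(N)=\sum_U\nu(N,U).$$
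The set $\mathcal S$ is *balanced* if $\nu(\emptyset)=1$, and $\nu(N,U)=0$ for all $N\ne\emptyset$ and all $U$.

As in [9], $\mathcal B$ denotes the coefficients of affine functions added to the constraints.

**Theorem 1**

1. *Assume (A). If there is no balanced set, then the start is not trapped, for any $f\in C^3$.*
2. *Let $n\ge3$, $m+s\ge2$, and let the constraints be $C^\infty$. For almost all $\mathcal B$ and almost all $(x^0,x^1,\omega,p)$ satisfying (2), the perturbed constraints satisfy (A) and the converse holds: if there is a balanced set, then the start is trapped for some $f\in C^\infty$.*

The next two theorems need neither (A) nor any regularity of (1). For $E\subset J$ we treat the inequalities in $E$ as equations and put
$$\phi^E=\|h\|^2+\sum_{j\in E}g_j^2+\sum_{j\notin E}\min\{g_j,0\}^2,\qquad\psi^E=\frac{\phi^E}{p-\|x-x^1\|^2}.$$

**Theorem 2**
*Suppose that for at least one $E\subset J$ the function $\psi^E$ has no critical point in $B$ with positive value. Then the start is not trapped, for any $f\in C^3$.*

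For $E=\emptyset$ the hypothesis is the MFCQ for all $t<1$, and the statement is the classical one. Each of the other $2^s-1$ choices is sufficient as well, and $E$ need not be known to the user.

**Theorem 3**
*Let $\bar x\in M\cap B$, and suppose that $g_E(x)=A(x-\bar x)$ for some $E\subset J$ and some matrix $A$. Let $\Lambda$ be a Lipschitz constant on $B$ of the vector of all non-affine constraints. If $\|A\xi\|\ge\sqrt3\,\Lambda\|\xi\|$ for all $\xi$, then the start is not trapped, for any $f\in C^3$.*

The proofs reduce to three claims.

**Claim 1**
*Under (A), the obstacles lying in an isolating set form a balanced set.*

**Claim 2**
*For fixed $(x^1,p)$ and almost all $\mathcal B$, condition (A) holds and different obstacles have different $x$-components.*

**Claim 3**
*Under the hypotheses of Theorem 1, part 2, and for almost all data as specified there, the existence of a balanced set implies that the start is trapped for some $f\in C^\infty$.*

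Theorem 1 follows at once. From now on we translate the $x$-space so that $x^1=0$, and write $a=x^0-x^1$ and $\tau=t/(1-t)$.

*Proof of Theorem 2:*
Let $\mathcal S$ be balanced. Exchanging the order of summation gives
$$1=\sum_{N\subset J\setminus E}(-1)^{|N|}\nu(N)=\sum\epsilon(x,Q),$$
where the last sum runs over those $(x,Q)\in\mathcal S$ with $Q=\{j\notin E\mid g_j(x)>0\}$. Such an $x$ is a critical point of $\psi^E$ with positive value.

Now suppose that an isolating set $O$ exists. By Claim 2 there are perturbations $\mathcal B_k\to0$ satisfying (A), and $O$ remains isolating for large $k$. By Claim 1 and the above identity, the perturbed equations
$$2x+\tau^2\nabla\phi^E(x)=0,\qquad\|x\|^2+\tau^2\phi^E(x)=p$$
have solutions with $\tau$ bounded independently of $k$. A limit solves the unperturbed equations. If $\tau^2\phi^E(x)=0$ there, then $\tau^2\nabla\phi^E(x)=0$, so $x=0$ and $p=0$, which is false. Hence $x\in B$ is a critical point of $\psi^E$ with positive value, a contradiction. $\square$

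*Proof of Theorem 3:*
Put $\xi=x-\bar x$ and write $\phi^E=\|A\xi\|^2+\phi'+\phi''$. Here $\phi'$ collects the other affine constraints and $\phi''$ the non-affine ones. The function $\phi'$ is convex and vanishes at $\bar x$, so $\xi^T\nabla\phi'\ge\phi'$. Moreover $\phi''\le\Lambda^2\|\xi\|^2$ and $|\xi^T\nabla\phi''|\le2\Lambda^2\|\xi\|^2$. Therefore $\xi^T\nabla\phi^E\ge\phi^E$, and
$$(p-\|x\|^2)^2\,\xi^T\nabla\psi^E\ \ge\ \phi^E\,(p-\|x\|^2+2x^T\xi)=\phi^E\,(p-\|\bar x\|^2+\|\xi\|^2).$$
This is positive wherever $\phi^E>0$, so Theorem 2 applies. $\square$

## 3 Proof of the claims

We first eliminate $v$ and $w$, after dividing the first two groups of constraints by $1-t$. Let $u_0$ and $u$ be the multipliers of the objective and of the compactification constraint. The derivatives in $v$ and $w$ determine the other multipliers, so $(u_0,u)\ne0$.

If $u_0+u\neq0$, normalize $u_0=\beta$ and $u=1-\beta$. The multiplier of the $j$-th inequality is then $2(w_j-w^1_j-\beta\omega_j)$. By complementarity there is a set $N\subset J$ with
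$$v-v^0=-\tau h(x),\qquad w_j-w_j^1=\beta\omega_j\ \ (j\in N),\qquad w_j-w_j^1=-\tau g_j(x)\ \ (j\notin N).\tag{3}$$
On the space of all $y=(x,\tau,\beta)$ with $\tau\ge0$, define
$$\gamma_j=\tau g_j+\beta\omega_j,\qquad R_N=\|x\|^2+\tau^2\phi_N+\beta^2\|\omega_N\|^2-p,\qquad q_N=\nabla R_N,$$
$$F_N=q_N+\beta\Big[t\nabla f+2(1-t)(x-a)-2x+2\tau\sum_{j\notin N}\omega_j\nabla g_j\Big].$$
The g.c. points with $u_0+u\ne0$ are given, through (3), by the zeros of $F_N$ on the *sheets*
$$S_N=\{R_N=0,\ \gamma_j\ge0\ (j\in N)\},\qquad T_N=\{\beta=1,\ R_N\le0,\ \gamma_j\ge0\ (j\in N)\}.$$
LICQ fails exactly when $\beta=0$ is possible. The equations $q_N=0$ and $R_N=0$ then say that $\nabla\psi_N=0$ and $\psi_N=\tau^{-2}$. This gives the obstacles.

The *walls* of $S_N$ are its intersections with $\{\gamma_j=0\}$, $j\notin N$, and with $\{\beta=1\}$. They bound the neighbouring sheets $S_{N\cup j}$ and $T_N$. The walls of $T_N$ are its intersections with $\{\gamma_j=0\}$, $j\notin N$, and they bound $T_{N\cup j}$.

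Put $G=(F_N,R_N)$ on $S_N$, and $G=(F_N,\beta-1)$ on $T_N$. Define a vector $V$ by
$$\ell(V)=\det\begin{pmatrix}DG\\ \ell\end{pmatrix}\quad\text{for all linear forms }\ell\text{ in }(x,\tau,\beta).\tag{4}$$
A zero is *regular* if $V\ne0$. The zero set is then locally a curve, which we orient by its tangent $V$.

**Lemma 1**
*Assume (A).*

1. *An obstacle $(x,N)$ is a regular zero, and $d\beta(V)$ has the sign $\epsilon(x,N)$.*
2. *Let $\beta_N=(p/(\|a\|^2+\|\omega_N\|^2))^{1/2}>1$. The zeros with $\tau=0$ are*
$$z_N^T=(a,0,1)\in T_N,\qquad z^S_N=(\beta_Na,0,\beta_N)\in S_N,\qquad z^-=(-\beta_\emptyset a,0,-\beta_\emptyset)\in S_\emptyset.$$
*We have $d\tau(V)<0$ at $z_N^T$ and $z_N^S$, and $d\tau(V)>0$ at $z^-$. The start is $z_J^T$.*
3. *At a zero on a wall $\gamma_j=0$, the number $d\gamma_j(V)$ is the same for both sheets. At a zero on the wall $\beta=1$, the number $d\beta(V)$ for $S_N$ equals $-dR_N(V)$ for $T_N$.*

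*Proof:*
At an obstacle $q_N=0$, and $D_xF_N=D_x^2R_N$ is a positive multiple of $D^2\psi_N$. Thus $d\beta(V)=2\tau\phi_N\det D_x^2R_N$.

For $\tau=0$ we have $F_N=2(x-\beta a)$. Formula (4) gives $d\tau(V)=-2^n$ on $T_N$, and $d\tau(V)=-2^{n+1}\beta(\|a\|^2+\|\omega_N\|^2)$ on $S_N$.

Finally,
$$F_N-F_{N\cup j}=2\tau\gamma_j\nabla g_j,\qquad R_N-R_{N\cup j}=\gamma_j(\tau g_j-\beta\omega_j).\tag{5}$$
So on the wall the rows of the two Jacobians differ by multiples of $d\gamma_j$. The last assertion is an exchange of two rows in (4). $\square$

A *system* consists of curves $C_N^S\subset S_N$ and $C_N^T\subset T_N$ of regular zeros. They are closed subsets and need not be connected. We require the following.

- The curves cross the walls transversally and one at a time.
- The crossing points of a wall are exactly the points of the neighbouring curve on that wall.
- Every end point that is not on the boundary of its sheet lies off the walls and has $\beta\ne0$. Such end points are called *loose*. (The set $\tau=0$ counts as boundary.)

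For a curve $C$ and a region $\Omega$, let $\delta(C,\Omega)$ be the number of loose ends in $\Omega$ at which $C$ terminates, minus the number at which it begins. Consider
$$\Omega_N^+=\{\beta>0,\ \gamma_j>0\ (j\in N)\},\qquad\Omega^0_N=\Omega_N^+\cap\{\beta\le1\},$$
$$\Omega^-_{N,U}=\{\beta<0,\ \gamma_j>0\ (j\in N),\ x\in U\},$$
where the condition $x\in U$ is omitted for $N=\emptyset$.

**Lemma 2**
*Assume (A). Let $\nu$ be formed with the obstacles on a system. Let $\iota_Q^S,\iota_Q^T,\iota^-\in\{0,1\}$ indicate whether $z_Q^S,z_Q^T,z^-$ belong to the system. Each of the following identities holds if the curves in it meet the region in a bounded set. All sums run over $Q\subset N$.*
$$\sum(-1)^{|Q|}\delta(C^S_Q,\Omega^-_{N,U})=\begin{cases}-\nu(N,U),&N\ne\emptyset,\\ \iota^--\nu(\emptyset),&N=\emptyset,\end{cases}\tag{6}$$
$$\sum(-1)^{|Q|}\delta(C^S_Q,\Omega^+_N)=\nu(N)-\sum(-1)^{|Q|}\iota_Q^S,\tag{7}$$
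$$\sum(-1)^{|Q|}\delta(C^S_Q\cup C_Q^T,\Omega^0_N)=\nu(N)-\sum(-1)^{|Q|}\iota_Q^T.\tag{8}$$

*Proof:*
The number $\delta$ equals the number of entries of the curve into the region minus the number of exits. Ends at $\tau=0$ count as entries or exits. In (8), the part of $C_Q^S$ with $\beta\le1$ and the curve $C_Q^T$ form one consistently oriented curve, by Lemma 1.3.

Let $j\in N\setminus Q$. By Lemma 1.3 the curves with indices $Q$ and $Q\cup j$ pass through the face $\gamma_j=0$ at the same points and in the same direction. These contributions cancel in the alternating sum.

In (6) with $N\neq\emptyset$, no curve leaves through $x\in\partial U$ or through $\tau=0$. Indeed, $\beta<0$ and $\gamma_j\ge0$ imply $\tau g_j>0$. Then $R_Q=0$ implies $x\in B$. At $\beta=0$, condition (A) gives $x\in U_N$.

The remaining contributions come from $\beta=0$ and $\tau=0$. They are given by Lemma 1.1 and 1.2. $\square$

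*Proof of Claim 1:*
Let $O$ be isolating. We add a small linear function to $f$ and change $w^0$ slightly. This preserves $O$ and the obstacles.

The level $R_N=0$ is regular, also within the hyperplane $\beta=1$. For if $q_N=0$ and $\partial_\tau R_N=0$, then $x=0$ and $R_N=\beta^2\|\omega_N\|^2-p$. When this vanishes, we have $\beta\ne1$ and $\partial_\beta R_N\ne0$.

Where $\tau>0$ and $\beta\ne0$, the linear function moves $F_N$ arbitrarily. For $j\notin N$, the parameter $\omega_j$ moves $\gamma_j$ and leaves $R_N$ fixed. By the parametrized Sard theorem we may therefore assume that these zeros are regular and cross the walls transversally, one at a time. The zeros with $\tau=0$ or $\beta=0$ are covered by Lemma 1, and lie on no wall.

Hence the zeros whose g.c. point lies in $O$ form a system without loose ends. On it $x$ and $\tau$ are bounded. For $N\neq\emptyset$, the inequality $\gamma_j>0$ bounds $\beta$ from below, so (6) applies and gives $\nu(N,U)=0$. Now (8) reads
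$$\iota_\emptyset^T=\nu(\emptyset),\qquad\sum_{Q\subset N}(-1)^{|Q|}\iota^T_Q=0\quad(N\ne\emptyset).$$
By induction on $|N|$, all the numbers $\iota_N^T$ equal $\nu(\emptyset)$. The start lies in $O$, so $\nu(\emptyset)=\iota_J^T=1$. $\square$

*Proof of Claim 2:*
By varying $\mathcal B$ we can change the values and gradients of the constraints at a point $x$ independently. If $\phi_N(x)>0$, some constraint occurring in $\phi_N$ is nonzero at $x$. Changing its gradient moves $\nabla\psi_N(x)$ arbitrarily and keeps all values fixed. So $\nabla\psi_N$ and $(\nabla\psi_N,g_j)$ are submersions in $(x,\mathcal B)$ on $\{\phi_N>0\}$. The parametrized Sard theorem gives (A).

Next let $j\in N'\setminus N$. Where $g_j>0$ and $\phi_{N'}>0$, the gradient of $g_j$ moves $\nabla\psi_N$ and leaves $\nabla\psi_{N'}$ fixed. Hence $(\nabla\psi_N,\nabla\psi_{N'})$ is a submersion into $\mathbb R^{2n}$ there. For almost all $\mathcal B$ it has no zero. $\square$

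For Claim 3 we construct a system first and the objective along it. Let $\pi(x,\tau,\beta)=x$. For $\tau>0$ and $\beta\ne0$ write
$$F_N=\beta t\,(\nabla f(x)-\Theta_N(y)).$$
The map $\Theta_N$ does not involve $f$, and $\partial_\beta\Theta_N=q_N/(\beta^2t)$.

The *open part* of a sheet is defined by $\tau>0$, $\beta\ne0$, $x\in B$, and strictness of its defining inequalities. On it $\pi$ is a submersion. For $S_N$ this follows from $\tau\partial_\tau R_N+\beta\partial_\beta R_N=2(p-\|x\|^2)$.

Almost all data have the following properties.

- **(G1)** The conclusions of Claim 2 hold, and no obstacle has the same $x$-component as a zero with $\tau=0$.
- **(G2)** Each $g_j$ has isolated critical points, and $\nabla g_j(a)\ne0$. The set $Z=\{h=0,\ g=0\}$ is a submanifold of codimension $m+s\geq 2$ that avoids $\pm\beta_\emptyset a$.
- **(G3)** The numbers $\|\omega_N\|$ are pairwise different, and so are the vectors $\sum_{j\notin N}\omega_j\nabla g_j(a)$.
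- **(G4)** In each open part the walls are mutually transversal hypersurfaces. The *bad set*, where $\partial_\tau\Theta_N$ and $q_N$ are linearly dependent, is contained in finitely many submanifolds of codimension at least 2. On an open dense subset of each wall $\gamma_j=0$, the vectors $\partial_\tau\Theta_N,\ q_N,\ \nabla g_j$ are independent.

For (G1), note that the obstacles are countable and independent of $x^0$. Property (G2) follows from Sard's theorem in $\mathcal B$. Given (G2), property (G3) excludes a null set of $\omega$.

For (G4) we undo the translation and fix $y$. Then $\omega$ moves $(\gamma_j)_{j\in J}$, the centre $x^1$ moves $q_N$, and $p$ moves $R_N$. The point $x^0$ occurs only in $\partial_\tau\Theta_N$, through the term $-2x^0/\tau^2$. So $(\gamma,q_N,R_N,\partial_\tau\Theta_N)$ is a submersion in the parameters. Dependent pairs of vectors have codimension $n-1\ge2$. Dependent triples with a prescribed nonzero third vector have codimension $n-2\ge1$. The part of a wall above the critical points of $g_j$ has dimension at most $2<n$. The parametrized Sard theorem now gives (G4).

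A *piece* is a connected component of an open part with its bad set removed. By (G4) this removal disconnects nothing. The pieces are therefore as follows.

- $T_N$ has one piece. Its open part has interval fibres over the ball $\|x\|^2<p-\|\omega_N\|^2$.
- $S_\emptyset$ has one piece for each sign of $\beta$, because $B\setminus Z$ is connected.
- For $N\ne\emptyset$, use the coordinates $x\in B$ and $\rho=\tau/|\beta|>0$ on $S_N$. The conditions read $\rho g_j>-\omega_j$ $(j\in N)$ for $\beta>0$, and $\rho g_j>\omega_j$ $(j\in N)$ for $\beta<0$. So there is one piece with $\beta>0$, and one with $\beta<0$ for each component $U$ of $U_N$.

A compact system is *plain* if $\pi$ embeds each of its curves, and the projections of different curves meet only at the wall crossings and at $\pi(z_N^T)=a$.

**Lemma 3**
*Assume (G1)–(G4), and let a plain system for $f\in C^\infty$ be given. Let $y_0,y_1$ be loose ends in the same piece $Y$, with the curve terminating at $y_0$ and beginning at $y_1$. Then $f$ can be changed outside a neighbourhood of the projection of the system so that $y_0$ and $y_1$ are joined by an arc of regular zeros in $Y$. The projection of this arc is embedded and meets that of the system only at its ends. The arc crosses the walls transversally, one at a time, and in the dense sets of (G4).*

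*Proof:*
Write $\Theta=\Theta_N$. Let $e$ be a nonvanishing vector field on $Y$ with $d\pi(e)=0$. Outside the bad set we have $b:=d\Theta(e)\neq0$.

At a zero, $DF_N=\beta t\,(H\,d\pi-d\Theta)$ with $H=D^2f$. So (4) defines a vector $V(y,H)\in T_yY$ for every symmetric matrix $H$. It is nonzero exactly when $\mathcal L=H\,d\pi-d\Theta$ maps $T_yY$ onto $\mathbb R^n$, and it then spans the kernel of $\mathcal L$. Let $\mathcal H_y$ be the set of these $H$. We need three facts.

(i) *$d\pi(V)\ne0$ for $H\in\mathcal H_y$.* This holds because $\mathcal L(e)=-b\neq0$.

(ii) *$\mathcal H_y$ is connected.* If $\eta^T\mathcal L=0$ with $\eta\neq0$, then $\eta\perp b$, and $H\eta$ is determined by $\eta$. For each direction $\eta$ this imposes $n$ independent conditions on $H$. The directions form a family of dimension $n-2$. So the complement of $\mathcal H_y$ is an algebraic set of codimension at least 2.

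(iii) *Every $W\in T_yY$ with $b^Td\pi(W)\ne0$ is a positive multiple of some $V(y,H)$.* Put $\xi=d\pi(W)$ and choose $H_0$ with $H_0\xi=d\Theta(W)$. For $H=H_0+\Delta$ with $\Delta\xi=0$, the vector $V$ is a multiple of $W$. Since $\mathbb R^n=\mathbb Rb\oplus\xi^\perp$, the factor is a nonzero constant times $\det(\Delta|_{\xi^\perp}+\Delta_0)$, with a fixed matrix $\Delta_0$. Large diagonal choices of $\Delta|_{\xi^\perp}$ give both signs.

Call a $C^1$ curve $y(\sigma)$ *admissible* if $\dot y$ is a positive multiple of $V(y,H)$ for a continuous choice $H(\sigma)\in\mathcal H_{y(\sigma)}$. This property is open in the $C^1$ topology. Indeed, by (i) the equation $H\,d\pi(\dot y)=d\Theta(\dot y)$ can be restored by a small symmetric correction of $H$. The correction can be chosen smoothly, and zero where the equation already holds.

Let $\theta=\Theta^Td\pi$. We look for an admissible arc from $y_0$ to $y_1$ with
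$$\int\theta=f(\pi y_1)-f(\pi y_0).\tag{9}$$
Near its ends it must prolong the given zero curves, with $H=D^2f$. We first prolong these curves a little, and keep the names $y_0,y_1$ for the new ends.

On $Y\times\mathbb R$ consider the fields $(W,\theta(W))$, where $W$ is a local field with $b^Td\pi(W)\neq0$. They span the hyperplane field $dr=\theta$, where $r$ is the last coordinate. Since $d\theta(e,W)=b^Td\pi(W)\ne0$, their brackets supply the missing direction. The Chow–Rashevskii theorem gives a piecewise smooth curve satisfying (9), with $b^Td\pi(\dot y)\ne0$ on every segment. By (iii), each segment is admissible after subdivision.

At each corner, and at both ends, we must pass from one matrix of $\mathcal H_y$ to another. By (ii) they are joined by a path $H(\sigma)$ in $\mathcal H_y$. We insert the solution of $\dot y=\varepsilon V(y,H(\sigma))$, and absorb its displacement by a $C^1$-small change of the adjacent segments. After reparametrization the curve is admissible, and (9) holds up to $O(\varepsilon)$.

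Keeping the prolongations fixed, we now smooth the curve and $H$, and put the curve in general position. As $n\ge3$, this gives the stated properties of the projection and of the crossings. The error in (9) remains arbitrarily small.

To remove it, take a subarc of the first segment away from the walls, chosen before $\varepsilon$. Displace it along $e$ by $\lambda\chi(\sigma)$, where $\chi\ge0$ is a bump function. This leaves the projection unchanged. The derivative of $\int\theta$ with respect to $\lambda$ is $\int\chi\,b^Td\pi(\dot y)\,d\sigma$, which stays away from zero. So a small $\lambda$ restores (9).

Finally put $x(\sigma)=\pi y(\sigma)$ and $f_0(\sigma)=f(\pi y_0)+\int_0^\sigma\theta$. For vectors $\eta$ normal to the arc $x(\sigma)$ define
$$\tilde f(x(\sigma)+\eta)=f_0(\sigma)+\Theta(y(\sigma))^T\eta+\tfrac12\eta^TH(\sigma)\eta .$$
We have $\dot f_0=\Theta^T\dot x$ and $\frac{d}{d\sigma}\Theta=H\dot x$. Hence $\tilde f$ has gradient $\Theta$ and Hessian $H$ along the arc. By (9), its 2-jet agrees with that of $f$ along both prolongations. A cutoff supported near the middle part of the arc glues $\tilde f$ to $f$ and preserves this 2-jet. $\square$

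*Proof of Claim 3:*
Assume (G1)–(G4), and let $\mathcal S$ be balanced.

*Initial arcs.* The points of $\mathcal S$ and the zeros with $\tau=0$ have different projections, except that all $z_N^T$ lie over $a$. We prescribe $\nabla f$ at these finitely many projections.

At an obstacle we arrange $\partial_\beta F_N\ne0$. Since $dR_N(V)=0$ forces $d\tau(V)=0$ there, this implies $d\pi(V)\ne0$. At $\tau=0$ we have
$$2\,d\pi(V)=2a\,d\beta(V)-\partial_\tau F_N\,d\tau(V),$$
and $\nabla f$ moves $\partial_\tau F_N$ freely. So we can arrange $d\pi(V)\neq0$ here too. At $z_N^T$ this vector is parallel to $\nabla f(a)+2\sum_{j\notin N}\omega_j\nabla g_j(a)$. By (G3) these $2^s$ directions can be made pairwise non-parallel.

By Sard's theorem, after adding a small linear function to $f$, no zero in an open part lies in the bad set. Now take short zero arcs through all points of $\mathcal S$, and at all points $z_N^S,z_N^T,z^-$. They form a plain system with $\iota^S_N=\iota^T_N=\iota^-=1$. Its loose ends lie in pieces; for $z_\emptyset^S$ and $z^-$ this uses (G2).

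*Arcs created at the walls.* Whenever an arc supplied by Lemma 3 crosses a wall, Lemma 1.3 gives a regular zero arc in the neighbouring sheet. We add a short part of it. By (5) and (G4), that part avoids the bad set.

To see that the system stays plain, let $V$ and $V'$ be the two tangents. Suppose that $W=\lambda V+\lambda'V'$ satisfies $d\pi(W)=0$. At a wall $\gamma_j=0$, differentiating $\nabla f=\Theta$ along both arcs and using (5) gives
$$d\Theta_N(W)+\lambda'\,\frac{2\tau}{\beta t}\,d\gamma_j(V')\,\nabla g_j=0 .$$
The first term lies in the span of $\partial_\tau\Theta_N$ and $q_N$. So $\lambda'=0$ by (G4), and then $\lambda=0$ by (i). At the wall $\beta=1$ we get $d\Theta_N(W)=0$, hence $W=0$. As $d\beta(V)\ne0=d\beta(V')$, again $\lambda=\lambda'=0$. Thus the two projected tangents are independent.

*Closing the system.* We treat the sheets $S_N$ in order of increasing $|N|$, and afterwards the sheets $T_N$ in the same order. New loose ends arise only in sheets treated later.

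Since $\mathcal S$ is balanced and all the indicators equal 1, the right-hand sides of (6)–(8) vanish. When a sheet is reached, the earlier sheets have no loose ends. So (6) and (7), or (8), say that in each piece of the present sheet the curve terminates at as many loose ends as it begins. We join these ends in pairs by Lemma 3.

After finitely many steps we obtain $f\in C^\infty$ and a compact system without loose ends. Let $\Gamma\subset\Sigma$ be its image under (3). It is compact and contains the start.

It remains to show that $\Gamma$ is open in $\Sigma$. At each point of $\Gamma$ the multipliers are unique up to a factor. Otherwise both $\beta=0$ and $\beta=1$ would be possible. By (3) all inequalities would then be active, with $q_\emptyset=0$ and $\partial_\beta F_\emptyset=0$. But on our system $q_N\ne0$ when $\beta\ne0$, and $\partial_\beta F_N\neq0$ when $\beta=0$.

Consequently, a g.c. point close to a point of $\Gamma$ has nearby multipliers. It therefore comes from a nearby zero on the same sheet or, at a wall, on the neighbouring one. By regularity this zero belongs to the system. So $\Gamma$ is compact and open in $\Sigma$, and the start is trapped. $\square$

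## 4 Examples.

**Problems with a feasible vertex.** Suppose that the affine inequalities define a polyhedron whose vertices lie in $B$. Let $\sigma$ be the least singular value among the nonsingular $n\times n$ submatrices of their coefficient matrix. Multiply these inequalities by a positive $L\ge\sqrt3\Lambda/\sigma$. If any vertex belongs to $M$, Theorem 3 applies. In the following classes, $M\ne\emptyset$ implies that such a vertex exists:

- 0–1 programs with arbitrary $C^3$ side constraints, written with $0\le x_i\le1$ and $x_i(1-x_i)=0$;
- linear complementarity problems $x\ge0$, $Ax+b\ge0$, $x^T(Ax+b)\le0$;
- a polytope together with one constraint $g(x)\ge0$, where $g$ is convex and $C^3$.

For these classes, with this ball and this scaling, the start is connected to $t=1$ if and only if the problem is feasible. This holds for every objective. We give no bound on the work needed to search the component, and since 0–1 feasibility is included, a polynomial bound should not be expected.

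**Problems with an interior point.** Let $m=0$, and suppose that $M\cap[0,1]^n$ contains a closed axis-parallel cube of side $1/(2^k-1)$. Substitute
$$x_i=\frac1{2^k-1}\sum_{l=0}^{k-1}2^l\xi_{il},\qquad L\xi_{il}\ge0,\quad L(1-\xi_{il})\ge0 .$$
No integrality is imposed, and the new problem is equivalent to the original one on $[0,1]^n$. The vertices of the $\xi$-cube are mapped onto a grid that meets $M$. Choose a ball containing the $\xi$-cube, and then a positive $L\ge\sqrt3\Lambda$. By Theorem 3 the component of the start reaches $t=1$ for every objective. So in this reformulation one component suffices to find a feasible point, with no constraint qualification.

**The last example of [9].** Its constraint is
$$c(x)=3x_1^4+8x_1^3-6x_1^2-24x_1+x_2^2\le0 .$$
The point $(-2,0)$ is a nondegenerate local minimizer of $c$ with value 8. For large $p$ it produces an obstacle with $\epsilon=1$, and this obstacle alone is a balanced set. So Theorem 1 gives no guarantee for this formulation.

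Now add the bounds $L(1-x_1)\ge0$ and $L(x_2+1)\ge0$. They are inactive at the solution $(0,0)$ and at $(-2,0)$. The local minimizer of the violation is still present, and the MFCQ still fails. But the vertex $(1,-1)$ is feasible, since $c(1,-1)=-18$. If it lies in $B$ and $L\ge\sqrt3\Lambda$, the start is connected to $t=1$ for every objective.

**One inequality.** Let $s=1$ and assume (A). From Definition 2, a balanced set exists exactly when one of the following holds:

- there is an obstacle $(x,\emptyset)$ with $\epsilon=1$ and $g_1(x)<0$;
- one connected component of $\{g_1>0\}\cap B$ carries two obstacles $(x,\emptyset)$ and $(x',\{1\})$, both with $\epsilon=1$.

Thus the criterion depends on the position of the obstacles as well as on their Morse indices.

The traps of Theorem 1 persist under small perturbations of all data, because isolating sets do. We have not proved the converse part of Theorem 1 for $n\le2$ or for a single constraint.
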